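\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{{\mathbb E}}
\newcommand{\C}{{\mathbb C}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\ii}{{\mathrm i}}
\newcommand{\one}{{\mathbf 1}}
\renewcommand{\P}{{\mathbb P}}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\Re}{\operatorname{Re}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Res}{Res}
\allowdisplaybreaks

\begin{document}

\begin{center}
\large\bf A counterexample and a critical integrability exponent for eigenvalue statistics of sample covariance matrices with random population
\end{center}
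\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Let $\{\lambda_i\}$ be the eigenvalues of the sample covariance matrix
$$\Sigma^{1/2}XX^T\Sigma^{1/2}.$$
Here $X$ is $M\times N$ with $M$ proportional to $N$ and has iid entries with all moments, and $\Sigma$ is an independent diagonal matrix with iid entries in a compact subinterval of $(0,\infty)$. Under an assumption on the spectral edges, Lee and Li proved that the fluctuation of
$$\frac1{\sqrt N}\sum_if(\lambda_i)$$
is asymptotically Gaussian for analytic $f$. We give an explicit population which satisfies their hypotheses and for which this fails in $L^3$. For some $f\in L^3$ the fluctuation has order $\sqrt{\log N}$, and for $f(x)=|x-E|^{-1/3}$ with a suitable $E$ it has a non-Gaussian limit. We also show that the example is extremal. For every population law with a bounded density, the central limit theorem holds for all $f$ in the Lorentz space $L^{3,1}$ that have compact support in $(0,\infty)$ and more than half a derivative in $L^1$. In particular it holds for all such $f$ in $L^p$, $p>3$.
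\end{abstract}

\tableofcontents

\section{Background}

Let $X$ be an $M\times N$ matrix with iid centered entries of variance $1/N$, let $\Sigma$ be a positive diagonal matrix, and let $\{\lambda_i\}$ be the eigenvalues of
\begin{align}\label{eq:matrix}
X^T\Sigma X.
\end{align}
Apart from zeros, these are the eigenvalues of the sample covariance matrix $\Sigma^{1/2}XX^T\Sigma^{1/2}$. If $M/N\to\gamma_0$ and the spectral distribution of $\Sigma$ tends to $\nu$, then the spectral distribution of \eqref{eq:matrix} tends to a deterministic measure $\mu_{fc}$, the free multiplicative convolution of $\nu$ and a Marchenko--Pastur law \cite{MP}.

For deterministic $\Sigma$, the linear statistic $\sum_if(\lambda_i)$ has Gaussian fluctuations of order one. Bai and Silverstein \cite{BS} proved this for analytic $f$, and Najim and Yao \cite{NY} treated finitely differentiable $f$. For Wigner matrices, the work of Sosoe and Wong \cite{SW} and of Landon and Sosoe \cite{LS} brought the condition on $f$ close to the natural barrier $H^{1/2}$.

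When the entries of $\Sigma$ are iid, the fluctuations are much larger. Lee and Li \cite{LL} proved a central limit theorem (CLT) for
\begin{align}\label{eq:TN}
T_N(f):=\frac1{\sqrt N}\sum_{i=1}^Nf(\lambda_i)-\sqrt N\int f\,d\mu_{fc}
\end{align}
with $f$ analytic. A feature of their theorem is that $\mu_{fc}$ need not have square root edges or a regular bulk. The scale $\sqrt N$ had appeared in the work of Li and Yao \cite{LY} on scale mixtures. It had also appeared in the work of Ji and Lee \cite{JL} on Wigner matrices with a random potential, which covers $C^2$ test functions under a regularity assumption on the potential.

At this scale there is room for unbounded test functions, and in this paper we ask how singular they can be. The critical exponent turns out to be $3$. We construct a population within the model of \cite{LL} for which $T_N(f)$ is not tight for some $f\in L^3$, and has a non-Gaussian limit for $f(x)=|x-E|^{-1/3}$. In the other direction, for every $\nu$ with a bounded density we prove the CLT for all $f\in L^{3,1}$ that are compactly supported in $(0,\infty)$ and satisfy a smoothness condition, which is automatic for piecewise monotone $f$. We are not aware of earlier results on either side of this threshold.

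In the example, the density of $\mu_{fc}$ has a cusp $c|x-E|^{1/3}$, and the randomness of $\Sigma$ translates the cusp by a Gaussian amount of order $N^{-1/2}$. The derivative of the cusp lies in weak $L^{3/2}$ but not in $L^{3/2}$, and $3$ is the dual exponent. Cusps of $\mu_{fc}$ are well known \cite{HHN}, and the analogous Gaussian fluctuation of an edge appears in \cite{KLP}. For Wigner-type matrices, where the position of the cusp is deterministic, Riabov \cite{Riabov} proved Gaussian fluctuations of mesoscopic statistics at the cusp.

The main difficulty in the positive result is to exclude populations worse than a cusp. Biane \cite{Biane} showed that a free convolution with a semicircle law has a density which is H\"older continuous of order $1/3$. See \cite{BWZ} for multiplicative convolutions and \cite{Pesce} for recent estimates. This controls one singular point, but a general $\mu_{fc}$ may have singular or almost singular points on all scales. We control all of them together by a weak $L^{3/2}$ estimate that is uniform in the population.

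\section{Model and main results}

We write $\C_+$ for the open upper half-plane and $|A|$ for the Lebesgue measure of $A\subset\R$.

\begin{definition}\label{def:model}
Fix $l\in(0,1)$, $\gamma_0>0$, $c_0>0$ and a probability measure $\nu$ on $[l,1]$. We assume the following.
\begin{itemize}
\item $M=M(N)$ satisfies $|M/N-\gamma_0|\le N^{-1/2-c_0}$.
\item The entries of the $M\times N$ matrix $X$ are real and iid, with mean $0$ and variance $1/N$, and $\sup_N\E|\sqrt NX_{11}|^p<\infty$ for every $p$.
\item $\Sigma=\mathrm{diag}(\sigma_1,\dots,\sigma_M)$ is independent of $X$, and the $\sigma_i$ are iid with law $\nu$.
\end{itemize}
The eigenvalues of $X^T\Sigma X$ are $\lambda_1,\dots,\lambda_N$, and $m_N(z)=\frac1N\sum_i(\lambda_i-z)^{-1}$.
\end{definition}

The next lemma is from \cite{MP,SC}.

\begin{lemma}\label{lem:fc}
For $z\in\C_+$ the equation
\begin{align}\label{eq:sce}
\frac1m=-z+\gamma_0\int\frac{t}{1+tm}\,d\nu(t)
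\end{align}
has exactly one solution $m=m_{fc}(z)$ in $\C_+$. It has the form $m_{fc}(z)=\int(x-z)^{-1}d\mu_{fc}(x)$ for a probability measure $\mu_{fc}$ on $[0,\infty)$. The function $m_{fc}$ extends continuously to $\C_+\cup(0,\infty)$, and on $(0,\infty)$ the measure $\mu_{fc}$ has the density $\rho_{fc}=\frac1\pi\Im m_{fc}$.
\end{lemma}

A hat means that $(\nu,\gamma_0)$ is replaced by $(\frac1M\sum_i\delta_{\sigma_i},M/N)$. Thus $\hat m_{fc}$, $\hat\mu_{fc}$ and $\hat\rho_{fc}$ depend on $\Sigma$ but not on $X$. The model of \cite{LL} is Definition \ref{def:model} with three more hypotheses: $\gamma_0\ne1$, $\operatorname{supp}\nu=[l,1]$, and the extreme edges of $\hat\rho_{fc}$ converge in probability to those of $\rho_{fc}$.

\begin{definition}
A test function is an integrable Borel function $f:\R\to\R$ that vanishes outside a compact interval $K\subset(0,\infty)$. We define $T_N(f)$ by \eqref{eq:TN}, and
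$$\hat T_N(f)=\sqrt N\int f(x)\big(\hat\rho_{fc}(x)-\rho_{fc}(x)\big)dx,\qquad \|f\|_{3,1}=\int_0^\infty\big|\{|f|>\lambda\}\big|^{1/3}d\lambda.$$
The Lorentz space $L^{3,1}$ consists of the functions with $\|f\|_{3,1}<\infty$.
\end{definition}

On a compact interval, $L^p\subset L^{3,1}\subset L^3$ for all $p>3$. Our smoothness condition is
\begin{align}\label{eq:smooth}
\int|f(x+h)-f(x)|\,dx\le C|h|^\alpha\quad\text{for all }h\in\R,\text{ for some }\alpha\in(1/2,1).
\end{align}
By a \emph{profile} we mean a function $\varphi\ge0$ that is nonincreasing on $(0,1]$ and zero elsewhere. For a profile, $\|\varphi\|_{3,1}=\frac13\int_0^1\varphi(y)y^{-2/3}dy$, and the left side of \eqref{eq:smooth} equals $2\int_0^{|h|}\varphi$. So \eqref{eq:smooth} holds with $\alpha=2/3$ if $\varphi(y)=O(y^{-1/3})$, which is the case for every profile in $L^3$. By linearity it holds for every test function in $L^3$ with finitely many monotone pieces.

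\begin{example}\label{ex:cusp}
Let $l=1/2$ and $t_0=3/4$. Set
$$\gamma_0=2560\int_{1/2}^1\frac{(t-t_0)^6}{t^2}\,dt,\qquad d\nu(t)=\frac{2560}{\gamma_0}\,\frac{(t-t_0)^6}{t^2}\,\one_{[1/2,1]}(t)\,dt,\qquad E=t_0+\gamma_0\int t\,d\nu(t).$$
Then $\gamma_0\le5/28$, and $\nu$ has a bounded density and support $[l,1]$. The density is positive at both endpoints, so the edges converge by Proposition 1 of \cite{LL}. Hence all hypotheses of \cite{LL} hold. Put
$$B=\frac{80}3,\qquad c_*=\frac{\sqrt3}{2\pi t_0^2B^{1/3}},\qquad \chi(t)=\frac{tt_0}{t_0-t},$$
and let $\mathcal Z$ be a centered Gaussian variable with variance $\gamma_0\Var\chi(\sigma_1)\in(0,\infty)$.
\end{example}

Our main theorem holds for every $X$ allowed by Definition \ref{def:model}.

\begin{theorem}\label{thm:main}
Let $\nu$, $\gamma_0$ and $E$ be as in Example \ref{ex:cusp}.
\begin{enumerate}
\item Let $\varphi$ be a profile with $\varphi(y)=O(y^{-1/3})$ and $\varphi\notin L^{3,1}$, and let $f(x)=\varphi(x-E)$. Then
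$$a_N:=\int_{N^{-1/2}}^1\varphi(y)y^{-2/3}dy\to\infty\qquad\text{and}\qquad \frac{T_N(f)}{a_N}\to-\frac{c_*}3\mathcal Z\quad\text{in distribution}.$$
In particular, $T_N(f)-b_N$ is not tight for any constants $b_N$.
\item Let $K\subset(0,\infty)$ be a compact interval with $E$ in its interior. Let $f(x)=|x-E|^{-1/3}$ on $K\setminus\{E\}$ and $f=0$ elsewhere. Then
$$T_N(f)\to\mathcal G+\frac{\pi c_*}{3\sqrt3}\,|\mathcal Z|\quad\text{in distribution},$$
where $(\mathcal G,\mathcal Z)$ is a centered Gaussian vector. The limit is not Gaussian.
\end{enumerate}
\end{theorem}

For instance, the profile $\varphi(y)=y^{-1/3}(2+\log(1/y))^{-1/2}$ belongs to $L^3$ and has $a_N\sim\sqrt{2\log N}$.

The second theorem shows that the example cannot be improved. For $x>0$ let
$$k(x,t)=-\frac1\pi\Im\frac{t\,m_{fc}'(x)}{1+t\,m_{fc}(x)}\quad\text{if }\rho_{fc}(x)>0,\qquad k(x,t)=0\quad\text{otherwise}.$$

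\begin{theorem}\label{thm:clt}
Let $\nu$ and $\gamma_0$ be as in Definition \ref{def:model}, and let $f\in L^{3,1}$ be a test function.
\begin{enumerate}
\item The integral $\psi_f(t)=\int f(x)k(x,t)\,dx$ converges for $\nu$-almost every $t$, we have $\psi_f\in L^2(\nu)$, and
$$\E\Big|\hat T_N(f)-\frac1{\sqrt N}\sum_{i=1}^M\big(\psi_f(\sigma_i)-\E\psi_f(\sigma_i)\big)\Big|\to0.$$
\item Suppose in addition that $\nu$ has a bounded density and $f$ satisfies \eqref{eq:smooth}, or else that $f$ is H\"older continuous of order greater than $1/2$. Then $T_N(f)$ converges in distribution to the centered Gaussian law with variance $\gamma_0\Var\psi_f(\sigma_1)$.
\end{enumerate}
\end{theorem}

Together the two theorems give an integral test.

\begin{corollary}
Let $\varphi$ be a profile with $\varphi(y)=O(y^{-1/3})$. Then $T_N(\varphi(\cdot-x_0))$ has a Gaussian limit for every $x_0>0$, every $\gamma_0$ and every $\nu$ with a bounded density if and only if
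$$\int_0^1\varphi(y)y^{-2/3}dy<\infty.$$
\end{corollary}

\begin{remark}
\begin{enumerate}
\item No weaker condition on the size of $f$ can replace $L^{3,1}$, because every profile $g\notin L^{3,1}$ dominates one to which Theorem \ref{thm:main} applies. Indeed, take $\varphi=\min(g,y^{-1/3})$. Either $\varphi=g$ near $0$, or $\int_0^{y_n}\varphi(y)y^{-2/3}dy\ge3$ along a sequence $y_n\to0$. In both cases $\varphi\notin L^{3,1}$.
\item Condition \eqref{eq:smooth} is used only to compare $T_N$ with $\hat T_N$. We do not claim that it is optimal.
\item The factor $\gamma_0$ in the variance arises because there are $M$ summands. It is absent from the formula in the arXiv version of \cite{LL}. The identity $\Tr X^T\Sigma X=\sum_{i,j}\sigma_iX_{ij}^2$ shows that it is needed.
\end{enumerate}
\end{remark}

The proofs use two estimates that are uniform in the population. The first is deterministic. Put
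$$\omega(z)=-\frac1{m_{fc}(z)},\qquad \omega^*(x)=\sup\big\{|\omega'(z)|:z\in\C_+,\ |\Re z-x|\le\Im z\big\}.$$

\begin{proposition}\label{prop:weak}
There is a constant $C$, depending only on an upper bound for $\gamma_0$, such that for every $\nu$
$$\big|\{x\in\R:\omega^*(x)>\lambda\}\big|\le C\lambda^{-3/2}\qquad\text{for all }\lambda\ge2.$$
\end{proposition}

Proposition \ref{prop:weak} is proved in Section \ref{sec:weak}. Since the constant does not depend on $\nu$, the bound also holds for $\hat\omega^*$, for every realization of $\Sigma$. The second estimate is a local law.

\begin{proposition}\label{prop:local}
For every $\epsilon>0$ there is a constant $C$ such that, for all $N$, all $z\in\C_+$ and every realization of $\Sigma$,
$$\E\big[\,|\Im m_N(z)-\Im\hat m_{fc}(z)|\ \big|\ \Sigma\,\big]\le\frac{CN^\epsilon}{N\Im z}.$$
\end{proposition}

Inside the spectrum, the local laws of \cite{KY,MM} require regularity assumptions which exclude cusps, and the one in \cite{LL} stays away from the spectrum. We therefore give a proof in Section \ref{sec:local}. It uses the method of characteristics, which goes back to \cite{MP} and was used for local laws in \cite{vSW,MM}, among others. In the same section we deduce the following corollary.

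\begin{corollary}\label{cor:transfer}
Let $f$ be a test function. If $\nu$ has a bounded density and $f$ satisfies \eqref{eq:smooth}, or if $f$ is H\"older continuous of order $\alpha\in(1/2,1)$, then $\E|T_N(f)-\hat T_N(f)|\to0$.
\end{corollary}

\section{Preliminaries}

The letters $c,C$ denote positive constants that do not depend on $N$. We write $O_P(1)$ for a tight sequence and $o_P(1)$ for a sequence that tends to zero in probability.

\begin{definition}
Let $d\vartheta(t)=\gamma_0t^2d\nu(t)$, a measure of mass at most $\gamma_0$. Define
$$\Phi(\zeta)=\zeta+\gamma_0\int\frac{t\zeta}{\zeta-t}\,d\nu(t)=\zeta+\gamma_0\int t\,d\nu(t)+\int\frac{d\vartheta(t)}{\zeta-t},$$
$$I(\zeta)=\int\frac{d\vartheta(t)}{|\zeta-t|^2},\qquad\Omega=\{\zeta\in\C_+:I(\zeta)<1\}.$$
Let $\Delta=\hat\Phi-\Phi$, that is,
\begin{align}\label{eq:Delta}
\Delta(\zeta)=\frac1N\sum_{i=1}^M\Big(\frac{\sigma_i\zeta}{\zeta-\sigma_i}-\E\frac{\sigma_i\zeta}{\zeta-\sigma_i}\Big)+\Big(\frac MN-\gamma_0\Big)\int\frac{t\zeta}{\zeta-t}\,d\nu(t).
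\end{align}
\end{definition}

This is the parametrization of Biane \cite{Biane}. By Lemma \ref{lem:fc}, for $z\in\C_+$ the point $\omega(z)$ is the only solution of $\Phi(\zeta)=z$ in $\C_+$. Let $\zeta=u+\ii v\in\C_+$ and $V(t)=(\zeta-t)^{-1}$. Then $\bar V-V=2\ii v|V|^2$, which gives
\begin{align}
\Im\Phi(\zeta)&=v\,(1-I(\zeta)),\label{eq:Im}\\
\Phi'(\zeta)&=1-I(\zeta)+2\ii v\int V|V|^2d\vartheta,\qquad \Re\Phi'(\zeta)=1-I(\zeta)+2v^2\int|V|^4d\vartheta.\label{eq:Phiprime}
\end{align}
Hence $\omega$ maps $\C_+$ bijectively onto $\Omega$, and $\omega'=1/\Phi'(\omega)$. The next three lemmas are proved in Appendix \ref{app}.

\begin{lemma}\label{lem:basic}
The following statements hold, and so do their hatted versions.
\begin{enumerate}
\item The function $\omega$ is continuous on $\C_+\cup(0,\infty)$. On this set $I(\omega(z))\le1$,
$$c\min(1,|z|)\le|\omega(z)|\le|z|+C\qquad\text{and}\qquad\Big\|\frac{t\,\omega(z)}{\omega(z)-t}\Big\|_{L^2(\nu)}\le1+\gamma_0^{-1/2}.$$
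Here $c$ and $C$ depend only on $l$ and an upper bound for $\gamma_0$.
\item Suppose $\Phi(\zeta)=x>0$. If $\zeta\in\C_+$, or if $\zeta\in\R\setminus\operatorname{supp}\nu$ and $\Phi'(\zeta)>0$, then $\zeta=\omega(x)$.
\item If $\rho_{fc}(x)>0$, then $\Phi'(\omega(x))\ne0$ and $\omega$ extends analytically to a neighborhood of $x$.
\end{enumerate}
\end{lemma}

In particular, for $x,x'$ in a compact interval $K\subset(0,\infty)$,
\begin{align}\label{eq:rhoomega}
|\hat\rho_{fc}(x)-\rho_{fc}(x')|\le C|\hat\omega(x)-\omega(x')|.
\end{align}

\begin{lemma}\label{lem:rouche}
Let $D\subset\C_+$ be a closed disc with center $\zeta_0$ and radius $R$. Suppose that $x_0=\Phi(\zeta_0)$ and $\xi$ are real, $x_0+\xi>0$, and $0<3\epsilon\le R|\Phi'(\zeta_0)|$. If
$$|\Phi'-\Phi'(\zeta_0)|\le\tfrac12|\Phi'(\zeta_0)|\quad\text{and}\quad|\Delta-\xi|\le\epsilon\qquad\text{on }D,$$
then $|\hat\omega(x_0+\xi)-\zeta_0|\le3\epsilon/|\Phi'(\zeta_0)|$.
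\end{lemma}

\begin{lemma}\label{lem:wegner}
If $\nu$ has a bounded density, then $\E\sum_i\one_A(\lambda_i)\le CN\int_Ax^{-1}dx$ for all Borel sets $A\subset(0,\infty)$.
\end{lemma}

\section{A weak type estimate: proof of Proposition \ref{prop:weak}}\label{sec:weak}

In this section the constants depend only on an upper bound for $\gamma_0$. We must show that $\Phi'$ cannot be small at too many points of $\Omega$. We first describe $\Phi$ near one such point.

\begin{lemma}\label{lem:distortion}
Let $\zeta=u+\ii v\in\Omega$ and $p=|\Phi'(\zeta)|$.
\begin{enumerate}
\item $\Im\Phi(\zeta)\le pv$ and $\vartheta([u-v,u+v])\le2pv^2$.
\item If $|\zeta'-\zeta|\le v/2$, then $|\Phi'(\zeta')|\le9p$.
\item If $\zeta'\in\Omega$ and $|\zeta'-\zeta|\le14v$, then $|\Phi(\zeta')-\Phi(\zeta)|\le Cpv$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $1-I(\zeta)>0$, the identities \eqref{eq:Phiprime} give
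\begin{align}\label{eq:three}
1-I(\zeta)\le p,\qquad 2v^2\int|V|^4d\vartheta\le p,\qquad 2v\Big|\int V|V|^2d\vartheta\Big|\le p.
\end{align}
The first statement follows from \eqref{eq:Im} and from $|V|^4\ge1/(4v^4)$ on $[u-v,u+v]$.

Since $V^3=V|V|^2-2\ii vV^2|V|^2$, we have
\begin{align}\label{eq:second}
|\Phi''(\zeta)|=2\Big|\int V^3d\vartheta\Big|\le\frac{3p}v.
\end{align}
If $|\zeta'-\zeta|\le v/2$, then $|\zeta'-t|\ge|\zeta-t|/2$ for real $t$, so $|\Phi'''(\zeta')|\le96\int|V|^4d\vartheta\le48p/v^2$. Taylor's formula gives the second statement.

For the third, put $W(t)=(\zeta'-t)^{-1}-V(t)$, so that $W=(\zeta-\zeta')V(V+W)$. Let $\|\cdot\|$ be the norm of $L^2(\vartheta)$. By $I(\zeta')<1$ and \eqref{eq:three},
\begin{align*}
\|W\|^2&=I(\zeta')-I(\zeta)-2\Re\int W\bar V\,d\vartheta\\
&\le p+28v\Big(\Big|\int V|V|^2d\vartheta\Big|+\|V^2\|\,\|W\|\Big)\le15p+20\sqrt p\,\|W\|.
\end{align*}
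Thus $\|W\|\le C\sqrt p$. Finally,
$$\frac{\Phi(\zeta')-\Phi(\zeta)}{\zeta'-\zeta}=1-\int V(V+W)\,d\vartheta=\Phi'(\zeta)-(\zeta-\zeta')\int(V^3+V^2W)\,d\vartheta,$$
and this is $O(p)$ by \eqref{eq:three} and \eqref{eq:second}.
\end{proof}

The key step is the following packing bound.

\begin{lemma}\label{lem:packing}
Let $\epsilon>0$ with $\epsilon^2\le1/2$. Let $\zeta_j=u_j+\ii v_j$ be finitely many points of $\Omega$ with $|\Phi'(\zeta_j)|\le\epsilon^2$, and suppose that the intervals $J_j=(u_j-4v_j,u_j+4v_j)$ are disjoint. Then
$$H:=\sum_jv_j\le C\epsilon.$$
\end{lemma}

\begin{proof}
We have $I(\zeta_j)\ge|1-\Phi'(\zeta_j)|\ge1/2$, and hence $|\zeta_j|\le C$. Define
$$h_j(\zeta)=\frac{v_j}2\Big(\frac1{\zeta_j-\zeta}+\frac1{\bar\zeta_j-\zeta}\Big),\qquad h=\sum_jh_j,\qquad g(\zeta)=\epsilon\zeta+h(\zeta).$$
For real $t$,
\begin{align}\label{eq:hj}
h_j(t)=\frac{v_j(u_j-t)}{(u_j-t)^2+v_j^2},\qquad|h_j(t)|\le\frac12,\qquad h_j'(t)\ge-\frac1{v_j}\one_{\{|t-u_j|\le v_j\}}.
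\end{align}
So $g^3$ is increasing on $\R$ except on intervals where $\vartheta$ has little mass. We exploit this by applying the residue theorem to $g^3\Phi'$.

{\bf The size of $g$ near its poles.} Let $D_j=\{|\zeta-u_j|\le2v_j\}$ and $G_j=2+\sup_{D_j}|g-h_j|$. We claim that
\begin{align}\label{eq:Gj}
\sum_jv_jG_j^2\le CH.
\end{align}
By Jensen's inequality on each $J_k$ and by disjointness,
\begin{align}\label{eq:far}
\sum_{k\ne j}\frac{v_k}{(u_k-u_j)^2}\le\frac18\int_{\R\setminus J_j}\frac{dt}{(t-u_j)^2}=\frac1{16v_j}.
\end{align}
For $k\ne j$, the poles of $h_k$ are at distance at least $|u_k-u_j|/2$ from $D_j$. So $h-h_j$ is analytic on $D_j$, and by \eqref{eq:far} its derivative there is at most $1/(4v_j)$ in modulus. Therefore $G_j\le C+|h(t)|$ for every $t\in[u_j-v_j,u_j+v_j]$, and
$$\sum_jv_jG_j^2\le CH+C\int_\R h^2dt.$$
The $h_j$ are multiples of conjugate Poisson kernels. Their inner products and \eqref{eq:far} give
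$$\int_\R h^2dt=\pi\sum_{j,k}\frac{v_jv_k(v_j+v_k)}{(u_j-u_k)^2+(v_j+v_k)^2}\le\frac\pi2H+2\pi\sum_jv_j^2\sum_{k\ne j}\frac{v_k}{(u_k-u_j)^2}\le\pi H.$$
This proves \eqref{eq:Gj}.

{\bf The residue identity.} Let $Q$ be the coefficient of $\zeta^{-1}$ in the expansion of $g^3\Phi'$ at infinity. Since $\Phi'(\zeta)=1-\int(\zeta-t)^{-2}d\vartheta(t)$, the residue theorem and Fubini's theorem give
\begin{align}\label{eq:residue}
Q=2\Re\sum_j\Res_{\zeta_j}(g^3\Phi')-3\int g^2g'\,d\vartheta.
\end{align}
On the circle $|\zeta-\zeta_j|=v_j/2$ we have $|h_j|\le2$, so $|g^3-(g-h_j)^3|\le6G_j^2$. On the same circle $|\Phi'|\le9\epsilon^2$ by Lemma \ref{lem:distortion}. The function $(g-h_j)^3\Phi'$ is analytic inside the circle, and so
$$|\Res_{\zeta_j}(g^3\Phi')|\le27\epsilon^2v_jG_j^2.$$
By \eqref{eq:hj} and Lemma \ref{lem:distortion},
$$-\int g^2g'\,d\vartheta\le\sum_j\frac{G_j^2}{v_j}\,\vartheta([u_j-v_j,u_j+v_j])\le2\epsilon^2\sum_jv_jG_j^2.$$
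Now \eqref{eq:Gj} and \eqref{eq:residue} yield $Q\le C\epsilon^2H$.

{\bf The expansion at infinity.} We have $h(\zeta)=-H\zeta^{-1}-H_1\zeta^{-2}-H_2\zeta^{-3}-\cdots$ with $|H_1|+|H_2|\le CH$. Also $\Phi'(\zeta)=1-\sum_{n\ge0}(n+1)\zeta^{-n-2}\int t^nd\vartheta$. Inserting these in
$$g^3=\epsilon^3\zeta^3+3\epsilon^2\zeta^2h+3\epsilon\zeta h^2+h^3,$$
we find $Q=3\epsilon H^2+O(\epsilon^2H+\epsilon^3)$. Hence $H^2\le C(\epsilon H+\epsilon^2)$, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:weak}]
Put $\epsilon^2=1/\lambda$. For every $x$ with $\omega^*(x)>\lambda$, choose $z_x\in\C_+$ with $|\Re z_x-x|\le\Im z_x$ and $|\omega'(z_x)|>\lambda$. Let $\zeta_x=u_x+\ii v_x=\omega(z_x)$. Then $|\Phi'(\zeta_x)|<\epsilon^2$, the $v_x$ are bounded, and $|x-z_x|\le\sqrt2\,\epsilon^2v_x$ by the first part of Lemma \ref{lem:distortion}.

Apply the Vitali covering lemma to the intervals $J_x=(u_x-4v_x,u_x+4v_x)$. It gives a countable disjoint subfamily $\{J_{x_j}\}$ such that each $J_x$ meets some $J_{x_j}$ with $v_x\le2v_{x_j}$. For this $j$ we have $|\zeta_x-\zeta_{x_j}|\le14v_{x_j}$. The third part of Lemma \ref{lem:distortion} gives $|z_x-z_{x_j}|\le C\epsilon^2v_{x_j}$, and hence $|x-x_j|\le C\epsilon^2v_{x_j}$. By Lemma \ref{lem:packing}, applied to finite subfamilies,
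$$|\{\omega^*>\lambda\}|\le C\epsilon^2\sum_jv_{x_j}\le C\epsilon^3.\qedhere$$
\end{proof}

We record three consequences. Let $K\subset(0,\infty)$ be a compact interval; the constants may now depend on $K$ and $l$. Integrating the distribution function, we get
\begin{align}\label{eq:sets}
\int_A\omega^*dx\le C|A|^{1/3}\quad(A\subset K\text{ Borel}),\qquad\int_K(\omega^*)^qdx\le C_q\quad(1\le q<3/2).
\end{align}
Since $|\omega(x')-\omega(x)|\le\int_x^{x'}\omega^*$ for $x<x'$, we also recover the H\"older bound
\begin{align}\label{eq:holder}
|\rho_{fc}(x')-\rho_{fc}(x)|\le C|x'-x|^{1/3}\qquad(x,x'\in K).
\end{align}
The same bounds hold for $\hat\omega^*$ and $\hat\rho_{fc}$, with deterministic constants.

\section{A local law on $\C_+$: proof of Proposition \ref{prop:local}}\label{sec:local}

Let $\mathbf x_1,\dots,\mathbf x_M\in\R^N$ be the rows of $X$, written as columns. We use the standard moment bound for quadratic forms \cite[Lemma B.26]{BSbook}: for a deterministic complex matrix $A$ and $p\ge2$,
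\begin{align}\label{eq:quad}
\E\Big|\mathbf x_k^TA\mathbf x_k-\frac1N\Tr A\Big|^p\le C_p\Big(\frac1{N^2}\Tr AA^*\Big)^{p/2}.
\end{align}

\begin{proof}[Proof of Proposition \ref{prop:local}]
We regard $\Sigma$ as deterministic. Let $\epsilon\in(0,1)$, $\kappa=\epsilon/10$ and $\theta=N^{-2\kappa}$. Write $\eta=\Im z$, $\hat m=\hat m_{fc}(z)$ and, in this proof, $v=\Im\hat m$. Since $|m_N-\hat m|\le2/\eta$, we may assume that $N$ is large. Until the last step we also assume that
\begin{align}\label{eq:regime}
N\eta v\ge N^\epsilon.
\end{align}

{\bf The characteristic.} Define
$$g_k=\frac1{\sigma_k^{-1}+\hat m},\qquad z_k=z-\frac1N\sum_{i>k}g_i,\qquad\eta_k=\Im z_k,\qquad d_k=\eta_{k-1}-\eta_k=\frac{v|g_k|^2}N.$$
Then $z_M=z$, and $z_0=-1/\hat m$ by \eqref{eq:sce}. We have $|g_k|\le1/v$, so $|z_k-z_{k-1}|\le N^{-\epsilon}\eta$ and $\eta_{k-1}\le2\eta_k$. Also $\eta_0\le1/v\le N\eta$. Comparison with integrals gives
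\begin{align}\label{eq:sums}
\sum_{j\le M}\frac{d_j}{\eta_j}\le2\log N,\qquad\sum_{j\le k}\frac{d_j}{\eta_j^2}\le\frac C{\eta_k},\qquad\sum_{j\le k}\frac{d_j}{\eta_j^3}\le\frac C{\eta_k^2}.
\end{align}
We add the rows one at a time. Put
$$S_k=\sum_{i\le k}\sigma_i\mathbf x_i\mathbf x_i^T,\qquad s_k=\frac1N\Tr(S_k-z_k)^{-1},\qquad D_k=s_k-\hat m.$$
Then $D_0=0$ and $D_M=m_N(z)-\hat m$. Let $\tau$ be the first $k$ with $|D_k|>\theta v$, and let $\tau=M$ if there is no such $k$. The event $\{k\le\tau\}$ depends only on $\mathbf x_1,\dots,\mathbf x_{k-1}$.

{\bf One step.} Suppose $1\le k\le\tau$. Let $R=(S_{k-1}-z_k)^{-1}$ and
$$a_k=\frac1N\Tr R,\qquad b_k=\frac1N\Tr R^2,\qquad Z_k=\mathbf x_k^TR\mathbf x_k-a_k,\qquad Z_k'=\mathbf x_k^TR^2\mathbf x_k-b_k.$$
We have $\frac1N\Tr|S_{k-1}-z_{k-1}|^{-2}=\Im s_{k-1}/\eta_{k-1}$. So for $w$ on the segment from $z_{k-1}$ to $z_k$,
\begin{align}\label{eq:ward}
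\frac1N\Tr|S_{k-1}-w|^{-2}\le(1+C\theta)\frac v{\eta_k},\qquad\|(S_{k-1}-w)^{-1}\|\le\frac1{\eta_k}.
\end{align}
By Taylor's formula,
\begin{align}\label{eq:taylor}
|b_k|\le(1+C\theta)\frac v{\eta_k},\qquad|a_k-s_{k-1}|\le\frac2{N\eta_k},\qquad a_k-s_{k-1}=\frac{g_kb_k}N+O\Big(\frac{d_k}{N\eta_k^2}\Big).
\end{align}
By \eqref{eq:quad} and \eqref{eq:ward}, the $L^p$ norms of $Z_k$ and $\eta_kZ_k'$, conditionally on the previous rows, are at most $C_p(v/(N\eta_k))^{1/2}$. The variables
$$e_k=\one_{\{k\le\tau\}}\frac{g_k^2b_kZ_k-g_kZ_k'}N$$
are martingale differences. Since $|g_kb_k|\le2/\eta_k$, they satisfy $\|e_k\|_p^2\le C_pd_k/(N^2\eta_k^3)$. Burkholder's inequality and \eqref{eq:sums} give $\|\sum_{j\le k}e_j\|_p\le C_p/(N\eta_k)$. By Markov's inequality with large $p$, there is an event of probability at least $1-N^{-2}$ on which, for all $k\le\tau$,
\begin{align}\label{eq:good}
|Z_k|+\eta_k|Z_k'|\le N^\kappa\sqrt{\frac v{N\eta_k}}\le\theta v,\qquad\Big|\sum_{j\le k}e_j\Big|\le\frac{N^\kappa}{N\eta_k}.
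\end{align}
We work on this event.

Let $Y_k=\mathbf x_k^TR\mathbf x_k-\hat m=D_{k-1}+(a_k-s_{k-1})+Z_k$. Then $|g_kY_k|\le C\theta$. The Sherman--Morrison formula gives
$$s_k=a_k-\frac{g_k(b_k+Z_k')}{N(1+g_kY_k)}.$$
Expanding the denominator and using \eqref{eq:taylor}, we obtain
$$D_k-D_{k-1}=\frac{g_k^2b_kY_k-g_kZ_k'}N+O\Big(\frac{d_k}{v\eta_k}\big(|Y_k|^2+\eta_k^2|Z_k'|^2\big)+\frac{d_k}{N\eta_k^2}\Big).$$
Here $|g_k^2b_k|/N\le(1+C\theta)d_k/\eta_k$. Moreover, by \eqref{eq:regime} and \eqref{eq:good},
$$|Y_k|^2+\eta_k^2|Z_k'|^2\le C\theta v|D_{k-1}|+\frac{CN^{2\kappa}v}{N\eta_k}.$$
Hence, for some constant $C_1$,
\begin{align}\label{eq:step}
|D_k-D_{k-1}-e_k|\le(1+C_1\theta)\frac{d_k}{\eta_k}|D_{k-1}|+CN^{2\kappa}\frac{d_k}{N\eta_k^2}.
\end{align}

{\bf Summation.} Put $U_k=(1+C_1\theta)\sum_{j\le k}d_j|D_{j-1}|/\eta_j$. By \eqref{eq:sums}, \eqref{eq:good} and \eqref{eq:step}, we have $|D_k|\le U_k+CN^{2\kappa}/(N\eta_k)$ for $k\le\tau$. Since $\eta_k+d_k=\eta_{k-1}$, it follows that
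$$\eta_kU_k\le\Big(1+C_1\theta\frac{d_k}{\eta_k}\Big)\eta_{k-1}U_{k-1}+CN^{2\kappa-1}\frac{d_k}{\eta_k}.$$
Iterating and using \eqref{eq:sums}, we get $\eta_kU_k\le CN^{2\kappa-1}\log N$. Thus $|D_\tau|\le N^{3\kappa}/(N\eta)<\theta v$, and so $\tau=M$. Using the bound $2/\eta$ on the exceptional event, we conclude that \eqref{eq:regime} implies
\begin{align}\label{eq:ll}
\E|m_N(z)-\hat m_{fc}(z)|\le\frac{N^\epsilon}{N\eta}.
\end{align}

{\bf The remaining values of $z$.} Suppose \eqref{eq:regime} fails at $z=x+\ii\eta$. For the Stieltjes transform $m$ of any probability measure, the function $y\mapsto y\Im m(x+\ii y)$ is continuous and nondecreasing, and it tends to $1$. So there is $y>\eta$ with $y\Im\hat m_{fc}(x+\ii y)=N^{\epsilon-1}$. By \eqref{eq:ll} at $x+\ii y$,
$$\eta\,\E\Im m_N(z)\le y\,\E\Im m_N(x+\ii y)\le2N^{\epsilon-1}.$$
Since also $\eta\Im\hat m_{fc}(z)\le N^{\epsilon-1}$, the proof is complete.
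\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:transfer}]
We use a dyadic decomposition by Poisson kernels $P_\eta$, in the spirit of \cite{SW}. Write $\mathcal L(g)=\sum_ig(\lambda_i)-N\int g\,d\hat\mu_{fc}$. For $g\in L^1(\R)$, Proposition \ref{prop:local} gives
\begin{align}\label{eq:poisson}
\E|\mathcal L(P_\eta*g)|=\frac N\pi\,\E\Big|\int g(x)\Im(m_N-\hat m_{fc})(x+\ii\eta)\,dx\Big|\le\frac{CN^\epsilon}\eta\|g\|_1.
\end{align}
Under either hypothesis \eqref{eq:smooth} holds, so $f_\eta:=f-P_\eta*f$ satisfies $\|f_\eta\|_1\le C\eta^\alpha$. Let $\eta_j=2^j/N$, and choose $J$ with $\eta_J\in[1,2)$. At every point,
$$f=f_{1/N}+\sum_{j=0}^{J-1}P_{\eta_j}*f_{\eta_j}+P_{\eta_J}*f.$$
By \eqref{eq:poisson}, the terms after the first contribute at most $CN^{1-\alpha+\epsilon}$ to $\E|\mathcal L(f)|$.

If $f$ is H\"older continuous, then $\sup|f_{1/N}|\le CN^{-\alpha}$. In the other case let $a=\frac12\min K$. On $[0,a]$ we have $|f_{1/N}|\le C/N$. On $[a,\infty)$ we use Lemma \ref{lem:wegner} and the bound $\hat\rho_{fc}\le C$ from Lemma \ref{lem:basic}. In both cases $\E|\mathcal L(f_{1/N})|\le CN^{1-\alpha}$. Therefore
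$$\E|T_N(f)-\hat T_N(f)|=N^{-1/2}\,\E|\mathcal L(f)|\le CN^{1/2-\alpha+\epsilon},$$
and we take $\epsilon<\alpha-1/2$.
\end{proof}

\section{Proof of Theorem \ref{thm:clt}}

Fix a compact interval $K\subset(0,\infty)$ outside which $f$ vanishes. For $x\in K$ put
$$\Gamma_N(x)=\sqrt N\big(\hat\rho_{fc}(x)-\rho_{fc}(x)\big),\qquad\Lambda_N(x)=\frac1{\sqrt N}\sum_{i=1}^M\big(k(x,\sigma_i)-\E k(x,\sigma_i)\big).$$
We have $m_{fc}'=\omega'/\omega^2$ and $t/(1+tm_{fc})=t\omega/(\omega-t)$. So Lemma \ref{lem:basic} gives
\begin{align}\label{eq:kernel}
\|k(x,\cdot)\|_{L^2(\nu)}\le C\omega^*(x),\qquad\E|\Lambda_N(x)|^2\le C\omega^*(x)^2.
\end{align}
We show that $\Gamma_N$ obeys similar bounds and that $\Gamma_N-\Lambda_N$ tends to zero.

\begin{lemma}\label{lem:dom}
For all Borel sets $A\subset K$ and all $q\in[1,3/2)$,
$$\E\int_A|\Gamma_N|\,dx\le C|A|^{1/3},\qquad\E\int_K|\Gamma_N|^q\,dx\le C_q.$$
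\end{lemma}

\begin{proof}
Let $x\in K$, $z_n=x+\ii n/\sqrt N$ and $\zeta_n=\omega(z_n)$, where $n\ge1$. By \eqref{eq:Im}, $\Im\zeta_n\ge N^{-1/2}$. So the variables $\sigma_i\zeta_n/(\zeta_n-\sigma_i)$ are at most $1+\sqrt N$ in modulus. Their second moments are bounded by Lemma \ref{lem:basic}. Rosenthal's inequality, applied to \eqref{eq:Delta}, gives $\E|\sqrt N\Delta(\zeta_n)|^p\le C_p$ for every $p\ge2$.

Let $n(x)$ be the least $n$ with $\sqrt N|\Delta(\zeta_n)|\le n/2$. Then $\P(n(x)\ge n)\le C_pn^{-p}$, uniformly in $x$ and $N$. For $n=n(x)$, the point $z'=\hat\Phi(\zeta_n)=z_n+\Delta(\zeta_n)$ lies in $\C_+$ and satisfies $|\Re z'-x|\le\Im z'$. By uniqueness in Lemma \ref{lem:fc},
$$\hat\omega(z')=\zeta_n=\omega(z_n).$$
Integrate $\omega'$ along the segment from $x$ to $z_n$, and $\hat\omega'$ along the segment from $x$ to $z'$. With \eqref{eq:rhoomega} this gives
$$|\Gamma_N(x)|\le Cn(x)\big(\omega^*(x)+\hat\omega^*(x)\big).$$
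The second claim now follows from H\"older's inequality and \eqref{eq:sets}. For the first, apply \eqref{eq:sets} to the random sets $A_n=\{x\in A:n(x)\ge n\}$ and use Jensen's inequality:
$$\E\int_A|\Gamma_N|\,dx\le C\sum_{n\ge1}\E\int_{A_n}(\omega^*+\hat\omega^*)\,dx\le C\sum_{n\ge1}\big(\E|A_n|\big)^{1/3}\le C|A|^{1/3}.\qedhere$$
\end{proof}

\begin{lemma}\label{lem:pointwise}
If $x\in K$ and $\omega^*(x)<\infty$, then $\Gamma_N(x)-\Lambda_N(x)=o_P(1)$.
\end{lemma}

\begin{proof}
Suppose first that $\rho_{fc}(x)>0$, so that $\zeta_0=\omega(x)\in\C_+$. On a fixed neighborhood of $\zeta_0$ we have $\E|\Delta|\le CN^{-1/2}$. By Cauchy's formula, $\sup_D(|\Delta|+|\Delta'|)=O_P(N^{-1/2})$ for a small disc $D$ around $\zeta_0$. Lemma \ref{lem:rouche} with $\xi=0$ gives $\hat\omega(x)-\zeta_0=O_P(N^{-1/2})$. Expanding the equation $\hat\Phi(\hat\omega(x))=\Phi(\zeta_0)$, we get
$$\hat\omega(x)-\omega(x)=-\omega'(x)\Delta(\zeta_0)+O_P(N^{-1}).$$
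Thus $\hat m_{fc}(x)-m_{fc}(x)=-m_{fc}'(x)\Delta(\zeta_0)+O_P(N^{-1})$. Taking imaginary parts and using \eqref{eq:Delta} proves the claim.

Suppose now that $\rho_{fc}(x)=0$, so that $u=\omega(x)$ is real and $\Lambda_N(x)=0$. We show that $\P(\hat\rho_{fc}(x)=0)\to1$. We have $\Im\omega(x+\ii\eta)\le\eta\,\omega^*(x)$, and hence $I(\omega(x+\ii\eta))\le1-1/\omega^*(x)$ by \eqref{eq:Im}. Fatou's lemma gives $I(u)<1$. In particular $\int(u-t)^{-2}d\nu(t)<\infty$. The functions $t\mapsto(\omega(x+\ii\eta)-t)^{-1}$ are bounded in $L^2(\vartheta)$, so we may let $\eta\to0$ in the equation for $\omega$ and obtain $\Phi(u)=x$. By \eqref{eq:Delta} and the law of large numbers,
$$\hat\Phi(u)=x+O_P(N^{-1/2}),\qquad\hat\Phi'(u)=1-\frac1N\sum_{i=1}^M\frac{\sigma_i^2}{(u-\sigma_i)^2}=1-I(u)+o_P(1).$$
For every $R>0$,
$$\P\Big(\min_i|u-\sigma_i|\le\frac R{\sqrt N}\Big)\le\frac{MR^2}N\int_{|t-u|\le R/\sqrt N}\frac{d\nu(t)}{(u-t)^2}\to0.$$
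Consequently, for fixed $R$ and with probability tending to one, the interval $|u'-u|\le R/\sqrt N$ contains no $\sigma_i$, and $\hat\Phi'\ge(1-I(u))/2$ on it. If $R$ is large, this interval contains a solution of $\hat\Phi(u')=x$ with probability arbitrarily close to one for all large $N$. By Lemma \ref{lem:basic}, that solution is $\hat\omega(x)$. So $\hat\omega(x)$ is real and $\hat\rho_{fc}(x)=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:clt}]
By \eqref{eq:sets}, $\int|f|\,\omega^*dx\le C\|f\|_{3,1}$. So \eqref{eq:kernel} and Minkowski's inequality show that $\psi_f$ is defined $\nu$-almost everywhere and belongs to $L^2(\nu)$.

By Proposition \ref{prop:weak}, $\omega^*$ is finite almost everywhere. Thus Lemma \ref{lem:pointwise} shows that $\Gamma_N-\Lambda_N\to0$ in measure for $dx\otimes\P$. By Lemma \ref{lem:dom}, \eqref{eq:kernel} and \eqref{eq:sets}, this sequence is bounded in $L^{5/4}(dx\otimes\P)$. Hence it tends to zero in $L^1(dx\otimes\P)$. Now
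$$\E\Big|\hat T_N(f)-\int f\Lambda_N\,dx\Big|\le\int_0^\infty\Big(\E\int_{\{|f|>\lambda\}}|\Gamma_N-\Lambda_N|\,dx\Big)d\lambda.$$
The expression in parentheses tends to zero, and it is at most $C|\{|f|>\lambda\}|^{1/3}$. Dominated convergence proves the first part. The second part follows from the first, the classical CLT and Corollary \ref{cor:transfer}.
\end{proof}

\section{Proof of the main theorem}

In this section $\nu$ and $\gamma_0$ are those of Example \ref{ex:cusp}. In the variable $s=t-t_0$, the measure $\vartheta$ is $2560s^6ds$ on $[-1/4,1/4]$. It is symmetric, with $\int s^{-2}d\vartheta=1$ and $\int s^{-4}d\vartheta=B$. Let
$$\mathcal S=\{re^{\ii\beta}:0\le r\le1,\ \pi/6\le\beta\le5\pi/6\}.$$
For $w\in\mathcal S$ and real $s$ we have $|w-s|\ge|s|/2$. From $\frac1{w-s}=-\sum_{n=0}^3\frac{w^n}{s^{n+1}}+\frac{w^4}{s^4(w-s)}$ we get
$$\Phi(t_0+w)=E-Bw^3+w^4F(w),\qquad F(w)=2560\int_{-1/4}^{1/4}\frac{s^2\,ds}{w-s}.$$
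Both $F$ and $F'$ are bounded on $\mathcal S$. Hence
\begin{align}\label{eq:cuspder}
\Phi'(t_0+w)=-3Bw^2+O(|w|^3),\qquad w\in\mathcal S.
\end{align}
For real $y\ne0$, let $w_0(y)$ be the solution of $-Bw^3=y$ with argument $\pi/3$ if $y>0$ and $2\pi/3$ if $y<0$.

\begin{lemma}\label{lem:cusp}
For small real $y\ne0$ we have $\omega(E+y)=t_0+w_0(y)+O(|y|^{2/3})$. Moreover, for small real $y\ne\xi$,
\begin{align}\label{eq:shift}
\rho_{fc}(E+y-\xi)-\rho_{fc}(E+y)=c_*\big(|y-\xi|^{1/3}-|y|^{1/3}\big)+O\big(|\xi|\,|y-\xi|^{-1/3}\big).
\end{align}
\end{lemma}

\begin{proof}
Consider the circle $|w-w_0|=C_1|w_0|^2$. If $C_1$ is large and then $y$ is small, the circle lies in $\mathcal S$ and $|Bw^3+y|>|w^4F(w)|$ on it. By Rouch\'e's theorem it encloses a solution of $\Phi(t_0+w)=E+y$. The first claim follows from Lemma \ref{lem:basic}.

By \eqref{eq:cuspder}, $\omega'(E+y)=w_0'(y)+O(|y|^{-1/3})$. Hence $m_{fc}'(E+y)=t_0^{-2}w_0'(y)+O(|y|^{-1/3})$. Since $\Im w_0(y)=\pi t_0^2c_*|y|^{1/3}$, the continuous function $\rho_{fc}(E+y)-c_*|y|^{1/3}$ has derivative $O(|y|^{-1/3})$ for $y\neq0$. The average of $|\cdot|^{-1/3}$ over any interval with endpoint $y-\xi$ is at most $C|y-\xi|^{-1/3}$. This gives \eqref{eq:shift}.
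\end{proof}

We next show that near $E$ the density $\hat\rho_{fc}$ is close to a random translate of $\rho_{fc}$. Define
$$\xi_N=\Delta(t_0)=\frac1N\sum_{i=1}^M\chi(\sigma_i)-\gamma_0\int\chi\,d\nu,\qquad\Xi_N=1+\sqrt N\Big(|\xi_N|+\sup_{w\in\mathcal S}|\Delta'(t_0+w)|\Big).$$
The variable $\xi_N$ is real, and $\sqrt N\xi_N\to\mathcal Z$ in distribution.

On $t_0+\mathcal S$, the function $\zeta\mapsto t\zeta/(\zeta-t)$ and its first two derivatives are bounded by $C|t-t_0|^{-3}$, which belongs to $L^2(\nu)$. So $\Delta$, $\Delta'$ and $\Delta''$ are almost surely continuous on $t_0+\mathcal S$, and at each point their expected moduli are at most $CN^{-1/2}$. By the maximum principle,
$$\sup_{w\in\mathcal S}|\Delta'(t_0+w)|\le|\Delta'(t_0)|+\int_{\partial\mathcal S}|\Delta''(t_0+w)|\,|dw|.$$
Therefore
\begin{align}\label{eq:Xi}
\E\,\Xi_N\le C.
\end{align}

\begin{lemma}\label{lem:local}
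There are constants $r_0,C>0$ with the following property. Let $f$ be a test function with $|f(E+y)|\le|y|^{-1/3}$, let $0<r\le r_0$, and put $f_r=f\one_{\{|x-E|>r\}}$. If $N$ is large, then on the event $\{\Xi_N\le\log N\}$
$$\Big|\hat T_N(f)-\hat T_N(f_r)-c_*\sqrt N\int_{-r}^rf(E+y)\big(|y-\xi_N|^{1/3}-|y|^{1/3}\big)dy\Big|\le C\,\Xi_Nr^{1/3}+CN^{-1/6}.$$
\end{lemma}

\begin{proof}
Suppose first that $N^{-2/3}\le|y'|\le2r_0$. Let $\zeta_0=\omega(E+y')$, and let $D$ be the disc with center $\zeta_0$ and radius $R=|w_0(y')|/10$. If $r_0$ is small, then Lemma \ref{lem:cusp} and \eqref{eq:cuspder} show that $D\subset(t_0+\mathcal S)\cap\C_+$, that $|\Phi'(\zeta_0)|\ge c|y'|^{2/3}$, and that $|\Phi'-\Phi'(\zeta_0)|\le\frac12|\Phi'(\zeta_0)|$ on $D$. Also, on $D$,
$$|\Delta-\xi_N|\le\epsilon:=2\,\Xi_NN^{-1/2}|w_0(y')|.$$
We have $3\epsilon\le R|\Phi'(\zeta_0)|$ for large $N$, because $|y'|^{2/3}\ge N^{-4/9}$ and $\Xi_N\le\log N$. So Lemma \ref{lem:rouche} and \eqref{eq:rhoomega} give
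\begin{align}\label{eq:translate}
|\hat\rho_{fc}(E+y'+\xi_N)-\rho_{fc}(E+y')|\le C\,\Xi_NN^{-1/2}|y'|^{-1/3}.
\end{align}
If $|y'|<N^{-2/3}$, the left side of \eqref{eq:translate} is at most $CN^{-2/9}$. This follows from \eqref{eq:translate} at $y'=N^{-2/3}$ and from \eqref{eq:holder} for both densities.

Now take $y'=y-\xi_N$, combine these bounds with \eqref{eq:shift}, multiply by $\sqrt N|f(E+y)|$ and integrate over $|y|\le r$. The total error is at most
$$C\,\Xi_N\int_{-r}^r|y|^{-1/3}|y-\xi_N|^{-1/3}dy+CN^{1/2-2/9}\int_{|y-\xi_N|<N^{-2/3}}|y|^{-1/3}dy.$$
The first integral is $O(r^{1/3})$ by the Cauchy--Schwarz inequality, and the second is $O(N^{-4/9})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
In both parts $f$ satisfies \eqref{eq:smooth} with $\alpha=2/3$. By Corollary \ref{cor:transfer} we may replace $T_N$ by $\hat T_N$. By \eqref{eq:Xi}, the event in Lemma \ref{lem:local} has probability tending to one.

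{\bf The first part.} We have $a_N\to\infty$ because $\varphi\notin L^{3,1}$. By homogeneity we may assume $\varphi(y)\le y^{-1/3}$. Apply Lemma \ref{lem:local} with $r=r_0$. The function $f_r$ is bounded, so $\hat T_N(f_r)=O_P(1)$ by Theorem \ref{thm:clt}.

The range $0<y<2|\xi_N|$ contributes $O(|\xi_N|)$ to the integral in the lemma. For $y\ge2|\xi_N|$,
$$|y-\xi_N|^{1/3}-y^{1/3}=-\tfrac13\xi_Ny^{-2/3}+O(\xi_N^2y^{-5/3}),$$
and the error term also contributes $O(|\xi_N|)$. Finally,
$$\int_{2|\xi_N|}^{r_0}\varphi(y)y^{-2/3}dy=a_N+O\big(1+\big|\log|\sqrt N\xi_N|\big|\big).$$
Since $\sqrt N\xi_N$ is tight and $x\log|x|$ is bounded near $0$, we obtain
$$\hat T_N(f)=-\frac{c_*}3\,a_N\sqrt N\xi_N+O_P(1).$$
This proves the convergence. Since the limit is not a constant and $a_N\to\infty$, no sequence $T_N(f)-b_N$ is tight.

{\bf The second part.} The substitution $y=\xi_Nx$ turns the integral in Lemma \ref{lem:local} into
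$$|\xi_N|\int_{-R}^R\big(|1-1/x|^{1/3}-1\big)dx,\qquad R=r/|\xi_N|.$$
To find the limit of this integral, let $q(x)=(1-1/x)^{1/3}$ be the principal branch on $\C_+$. At infinity $q(x)=1-\frac1{3x}+O(|x|^{-2})$. By Cauchy's theorem $\int_{-R}^R(q-1)\,dx\to\ii\pi/3$, so the real part tends to zero. On $(0,1)$ we have $\Re q=|q|/2$, and elsewhere on $\R$ we have $q=|q|$. Hence
$$\lim_{R\to\infty}\int_{-R}^R(|q|-1)\,dx=\frac12\int_0^1\Big(\frac{1-x}x\Big)^{1/3}dx=\frac\pi{3\sqrt3}.$$
Put $\beta=\pi c_*/(3\sqrt3)$. We have shown that, for each small $r$,
\begin{align}\label{eq:final}
\big|\hat T_N(f)-\hat T_N(f_r)-\beta|\sqrt N\xi_N|\big|\le C\,\Xi_Nr^{1/3}+o_P(1).
\end{align}

Let $\mathcal W$ be the centered Gaussian process on $L^2(\nu)$ with $\E\,\mathcal W(\psi)\mathcal W(\psi')=\gamma_0\operatorname{Cov}(\psi(\sigma_1),\psi'(\sigma_1))$. Put $\mathcal Z=\mathcal W(\chi)$ and $\mathcal G_r=\mathcal W(\psi_{f_r})$. By Theorem \ref{thm:clt} and the multivariate CLT,
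$$\big(\hat T_N(f_r),\hat T_N(f_{r'}),\sqrt N\xi_N\big)\to(\mathcal G_r,\mathcal G_{r'},\mathcal Z)\quad\text{in distribution}.$$
For $r'<r$ and $\epsilon>0$, \eqref{eq:final} and \eqref{eq:Xi} give $\P(|\mathcal G_r-\mathcal G_{r'}|>\epsilon)\le Cr^{1/3}/\epsilon$. So, as $r\to0$, the variables $\mathcal G_r$ converge in probability to some $\mathcal G$, and $(\mathcal G,\mathcal Z)$ is a centered Gaussian vector. Letting $N\to\infty$ and then $r\to0$ in \eqref{eq:final}, we get $\hat T_N(f)\to\mathcal G+\beta|\mathcal Z|$ in distribution.

It remains to see that the limit is not Gaussian. Write $\mathcal G=a\mathcal Z+\mathcal G'$ with $\mathcal G'$ independent of $\mathcal Z$. If the limit were Gaussian, then so would be $a\mathcal Z+\beta|\mathcal Z|$, by Cram\'er's decomposition theorem. For $|a|\le\beta$ this variable is nonnegative and not constant. For $|a|>\beta$ it has median zero and positive mean. In neither case is it Gaussian.
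\end{proof}

\appendix

\section{Proofs of the auxiliary lemmas}\label{app}

\begin{proof}[Proof of Lemma \ref{lem:basic}]
\begin{enumerate}
\item Let $z\in\C_+$ and $\zeta=\omega(z)$. Then $I(\zeta)<1$ by \eqref{eq:Im}. The $L^2(\nu)$ bound follows from $\frac{t\zeta}{\zeta-t}=t+\frac{t^2}{\zeta-t}$, and it gives $|z-\zeta|\le\gamma_0+\sqrt{\gamma_0}$. If $|\zeta|\le l/2$, then $|t/(\zeta-t)|\le2$ on $[l,1]$, so $|z|=|\Phi(\zeta)|\le(1+2\gamma_0)|\zeta|$. This proves the bounds on $\C_+$. They show that $m_{fc}$ does not vanish on $(0,\infty)$, so $\omega$ is continuous there by Lemma \ref{lem:fc}. The bounds extend to $(0,\infty)$ by continuity and Fatou's lemma.
\item In the first case $I(\zeta)=1$ by \eqref{eq:Im}. In the second case $I(\zeta)=1-\Phi'(\zeta)<1$. In both cases $\zeta+\ii\epsilon\in\Omega$ for $\epsilon>0$, and hence $\zeta+\ii\epsilon=\omega(\Phi(\zeta+\ii\epsilon))$. Let $\epsilon\to0$.
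\item Here $\omega(x)\in\C_+$ and $I(\omega(x))\le1$, so $\Re\Phi'(\omega(x))>0$ by \eqref{eq:Phiprime}. The local inverse of $\Phi$ is the required extension.\qedhere
\end{enumerate}
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:rouche}]
On the circle $|\zeta-\zeta_0|=3\epsilon/|\Phi'(\zeta_0)|$ we have
$$\big|\hat\Phi(\zeta)-x_0-\xi-\Phi'(\zeta_0)(\zeta-\zeta_0)\big|\le\tfrac32\epsilon+\epsilon<|\Phi'(\zeta_0)(\zeta-\zeta_0)|.$$
By Rouch\'e's theorem, the equation $\hat\Phi(\zeta)=x_0+\xi$ has a solution inside the circle. By Lemma \ref{lem:basic} this solution is $\hat\omega(x_0+\xi)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:wegner}]
This is Wegner's estimate \cite{Wegner}, and we prove it by spectral averaging \cite{SimonWolff}. Let $S_0$ be a real symmetric matrix, let $\mathbf x\ne0$ be a real vector, and let $z\in\C_+$. Then $Q=\mathbf x^T(S_0-z)^{-1}\mathbf x\in\C_+$, and
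$$\int_\R\Im\mathbf x^T(S_0+\sigma\mathbf x\mathbf x^T-z)^{-1}\mathbf x\,d\sigma=\int_\R\Im\frac1{\sigma+Q^{-1}}\,d\sigma=\pi.$$
So the spectral measures of $S_0+\sigma\mathbf x\mathbf x^T$ at $\mathbf x$, integrated over $\sigma$, give Lebesgue measure. Now let $S=X^T\Sigma X$ and $g(x)=\one_A(x)/x$. Integrating first over $\sigma_i$ in the $i$-th term, we get
$$\E\sum_j\one_A(\lambda_j)=\E\Tr Sg(S)=\sum_{i=1}^M\E\,\sigma_i\mathbf x_i^Tg(S)\mathbf x_i\le M\Big\|\frac{d\nu}{dt}\Big\|_\infty\int_A\frac{dx}x.\qedhere$$
\end{proof}

\end{document}
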